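# Limits of Threshold Policies for Message Batching in Wireless Sensor Networks—A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** A sensor node using low-power listening can save energy by batching messages under a timer. We ask how much any other policy can gain over the best timer, assuming that the receiver samples the channel according to a Poisson process and that the cost is delay plus $\alpha$ times preamble length. For renewal arrivals the gain is at most a factor $\kappa\le 9/5$, defined by a differential equation. This constant is sharp if the competing policy knows the next arrival time; without that knowledge, a gain approaching the golden ratio is still possible. For Markov modulated Poisson arrivals the worst-case gain has order $\alpha^{1/3}$ as $\alpha\to\infty$, already with two states. Thresholds on both time and queue length do not remove the loss. With a fixed number $d$ of optimally tuned parameters, the worst-case factor is $\Theta(\alpha^{1/(\lfloor 3d/2\rfloor+2)})$. With an arbitrary monotone switching curve, it is $(\frac12+o(1))\ln\alpha/\ln\ln\alpha$.

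**Keywords** Wireless sensor network · Batching · Threshold policy · Renewal process · Lower bound

## 1 Introduction

Under Low-Power Listening (LPL), a receiver in a wireless sensor network sleeps most of the time and occasionally samples the channel. A sender must transmit a preamble until it is noticed. Since one preamble can serve many messages, holding messages back saves energy at the price of delay. Ning and Cassandras (2010) proposed to start the preamble $W$ time units after a message enters an empty buffer. They found the optimal $W$ for Poisson processes and used perturbation analysis to tune $W$ on line for other traffic. They preferred a timer to a queue-length threshold because of bursty traffic, and left open the design of a good hybrid policy using both time and queue length.

Related models have a long history in batch service queues and clearing systems (Deb and Serfozo 1973; Stidham 1974). Time-based, quantity-based and hybrid rules have been compared under Poisson input (Mine and Makis 1984; Wei et al. 2019), and He et al. (2020) study optimal policies for Markovian input. With instantaneous service the model becomes TCP acknowledgment, whose optimal competitive ratio is $2$ for deterministic algorithms (Dooly et al. 2001) and $e/(e-1)$ for randomized ones (Karlin et al. 2003). Those algorithms track the waiting times of all pending messages. For Poisson arrivals, Lu et al. (2026) determine the worst-case ratio of the on-line to the off-line optimum, about $1.409$.

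These results do not tell us what is lost by restricting attention to timers or hybrid thresholds when the traffic is not Poisson and the parameters are perfectly tuned. To our knowledge, this loss has not been determined before.

Our contributions are twofold; both assume Poisson sampling. First, the best timer is within a factor $\kappa\le9/5$ of optimal for every renewal arrival process, and we identify an extremal process. Second, for a Markov Modulated Poisson Process (MMPP), we determine the worst-case loss of hybrid threshold policies as the energy weight $\alpha$ grows:

| Policy, tuned to the traffic | Worst-case ratio to the optimum |
|---|---|
| Timer | $\Theta(\alpha^{1/3})$ |
| Timer and one queue-length threshold | $\Theta(\alpha^{1/5})$ |
| $d$ parameters, $d$ fixed | $\Theta(\alpha^{1/(\lfloor 3d/2\rfloor+2)})$ |
| Any monotone switching curve | $(\frac12+o(1))\ln\alpha/\ln\ln\alpha$ |

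Thus no hybrid of threshold type is within a constant factor of optimal. Each upper bound in the table is achieved by one policy that needs no traffic statistics.

Section 2 gives the model. Section 3 treats renewal arrivals, and Section 4 treats hybrid policies. Section 5 gives a two-state example, and Section 6 concludes.

## 2 Problem description and discrete event model

### 2.1 Policies and costs

Messages arrive at times $0\le A_1\le A_2\le\cdots$, with $A_j\to\infty$. Simultaneous messages enter the buffer one at a time. Sampling events form an independent Poisson process, whose rate we normalize to one. This change of time unit does not affect $\alpha$. Let $n(t)$ be the queue length and $a(t)$ the age of the oldest buffered message.

A *policy* chooses $u(t)\in\{0,1\}$, where $u=1$ means that the preamble is on. It cannot anticipate sampling events, and $u=0$ when the buffer is empty. A sampling event that finds $u=1$ is a *delivery* and empties the buffer. A *batching period* (BP) runs from an arrival at an empty buffer to the next delivery.

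A policy is *causal* if it uses only the past and the traffic statistics. It has *lookahead* if it also learns $A_{j+1}$ at the $j$th arrival. It is *clairvoyant* if it knows the whole arrival process, including any modulating chain.

Fix $N$. Let $D$ be the total delay of the first $N$ messages, $B$ the number of batches containing them, and $\tau_N$ the delivery time of message $N$. For $\alpha>0$, define

$$C_N(\pi)=E\Big[D+\alpha\int_0^{\tau_N}u(t)\,dt\Big],\qquad J(\pi)=\limsup_{N\to\infty}\frac{C_N(\pi)}N .$$

Only policies with finite $C_N$ need be considered. Deliveries have intensity $u(t)$, so each message spends expected time exactly one in the buffer with the preamble on. For the same reason,

$$C_N(\pi)=E[D+\alpha B],\qquad E[D]\ge N. \tag{1}$$

Let $J^*$ and $J^+$ be the infima of $J$ over causal and lookahead policies, respectively. Then $1\le J^+\le J^*$.

### 2.2 Threshold policies

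A *switching curve* is a nonincreasing function $w:[1,\infty)\to[0,\infty]$. The policy $\pi_w$ starts the preamble once $a(t)\ge w(n(t))$ and keeps it on until delivery.

Let $\mathcal H_\infty$ be the set of all switching curves. Let $\mathcal H_{2k-1}$ contain those with at most $k$ values, and $\mathcal H_{2k}$ those with at most $k$ nonzero values. A curve in $\mathcal H_d$ has $d$ free parameters, counting timeouts and queue-length thresholds. In particular, $\mathcal H_1$ consists of the timers, and $\mathcal H_2$ consists of the rules "wait for $W$ time units or $K$ messages, whichever comes first."

The worst-case loss of a class after tuning is

$$R_d(\alpha)=\sup\ \inf_{w\in\mathcal H_d}\frac{J(\pi_w)}{J^*},$$

where the supremum is over finite-state irreducible MMPPs with positive mean rate.

## 3 Renewal arrival processes

In this section the gaps $X_j=A_{j+1}-A_j$ are independent copies of $X\ge0$, with $0<E[X]<\infty$. Let $U(t)$ be the expected number of arrivals in $[0,t]$ when the process starts with an arrival at $0$, including that arrival. Set $I(t)=\int_0^tU$, and let $U$ and $I$ vanish for $t<0$. Let $P$ be an independent exponential variable with mean one.

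Under a timer $W$, the BPs are regenerative and last $W+P$. Since $E\,I(W+P)=I(W)+E\,U(W+P)$, the cost is

$$J(W)=\frac{\alpha+E\,I(W+P)}{E\,U(W+P)}=1+\frac{\alpha+I(W)}{E\,U(W+P)}. \tag{2}$$

Write $J_T=\inf_{W\ge0}J(W)$ and $\theta=J_T-1$. We first show that if every timer is expensive, then the gaps must be long.

**Lemma 1** *For every $b\ge0$,*

$$\alpha\,E\min(X,b+P)\ge\theta(b+1)-b^2/2 .$$

*Proof* By Eq. 2, for $W\ge0$,

$$\theta\,E\,U(W+P)\le\alpha\Pr(W+P>0)+I(W). \tag{3}$$

This also holds for $W<0$, where it is the case $W=0$ multiplied by $e^W$.

There is exactly one last arrival in $[0,t]$, so $\int_{[0,t]}\Pr(X>t-x)\,dU(x)=1$. Integrating once and then again gives, for $t\ge0$,

$$\int_0^\infty\Pr(X>s)\,U(t-s)\,ds=t,\qquad\int_0^\infty\Pr(X>s)\,I(t-s)\,ds=\frac{t^2}2 .$$

Put $W=b-s$ in Eq. 3 and integrate against $\Pr(X>s)\,ds$. The three terms become $\theta(b+1)$, $\alpha E\min(X,b+P)$ and $b^2/2$. □

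We next define the constant $\kappa$. For $q\ge0$ and real $v$, let

$$\Phi(q,v)=\int_0^1\min(qx,v)\,dx .$$

This function is Lipschitz and nondecreasing in both arguments. It equals $q/2$ for $v\ge q$, and $v-v^2/(2q)$ for $0\le v<q$.

**Lemma 2** *There is a unique $\rho>0$ for which the solution of*

$$V'(q)=\Phi(q,V(q))-\rho,\qquad V(0)=1, \tag{4}$$

*is nonnegative and nonincreasing on $[0,\infty)$. This solution satisfies $0\le V''\le\frac12$, and $\frac59\le\rho\le1$.*

*Proof* Denote the solution by $V_\rho$. Consider the set of $\rho>0$ for which $V_\rho<0$ somewhere, and the set for which $V'_\rho>0$ somewhere. Both are open.

Once $V_\rho<0$, it stays negative and decreases. Once $V_\rho'>0$, the solution is positive and, by monotonicity of $\Phi$, keeps increasing. Hence the sets are disjoint. The first contains every $\rho>1$, since $V'\le V-\rho$. The second contains $1/8$, since then $V'(1/2)=1/8$. By connectedness, some $\rho\le1$ belongs to neither.

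For $\rho<\rho'$, monotonicity of $\Phi$ gives

$$V_\rho(q)\ge V_{\rho'}(q)+(\rho'-\rho)q, \tag{5}$$

which proves uniqueness.

The ratio $z=V/q$ is nonincreasing. While $z\ge1$, we have $V''=1/2$. Afterwards,

$$V''=\frac{z^2}2+(1-z)V'\le\frac12,\qquad V'''=z'(z-V')+(1-z)V''\le(1-z)V''.$$

If $V''$ became negative it would keep decreasing, forcing $V\to-\infty$. Thus $V''\ge0$.

Finally, define

$$Y(q)=1-\frac{5q}9+\frac{q^2}4\quad\Big(q<\frac8{11}\Big),\qquad Y(q)=\frac59+\frac{25}{162q+27}\quad\Big(q\ge\frac8{11}\Big).$$

On the first piece $Y>q$, so $Y'=\Phi(q,Y)-5/9$. At $8/11$, the function jumps down from $793/1089$ to $1160/1593$. On the second piece, the inequality $Y'\le Y-Y^2/(2q)-5/9$ reduces to

$$(q+4/9)^2\le q(q+7/6),$$

that is, to $q\ge32/45$, which holds. Since $\Phi(q,Y)\ge Y-Y^2/(2q)$, the function $Y$ is a subsolution, and $V_{5/9}\ge Y>0$. By Eq. 5, $V_\rho$ is unbounded for $\rho<5/9$. □

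Set $\kappa=1/\rho$, so that $1\le\kappa\le9/5$. Numerically $\kappa\approx1.786$; the proofs do not use this value.

**Theorem 1** *(a) For every $\alpha>0$ and every renewal arrival process,*

$$J_T-1\le\kappa\,(J^+-1).$$

*In particular, $J_T\le\kappa J^*$.*

*(b) For $\alpha>1$, put $s=\sqrt\alpha$. Let $X=0$ with probability $1-1/s$, and let $X$ be uniform on $[0,s]$ otherwise. As $\alpha\to\infty$,*

$$\frac{J_T}{J^+}\to\kappa,\qquad\liminf\frac{J_T}{J^*}\ge\frac{1+\sqrt5}2 .$$

*Proof* (a) We use a potential argument, as Lu et al. (2026) do for Poisson arrivals. Assume $\theta>0$ and fix a lookahead policy. Let $n_j$ be the queue length just after arrival $j$, and set

$$c_j=\int_{A_j}^{A_{j+1}}\big[n(t)(1-u(t))+\alpha u(t)\big]dt .$$

Each message waits expected time one with the preamble on, so $C_N\ge N+E\sum_{j<N}c_j$. Define

$$\varphi(n)=\alpha\,[1-V(n\theta/\alpha)]\in[0,\alpha].$$

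Condition on the history up to arrival $j$, with $n_j=n$, and on $X_j=x$. Put $q=n\theta/\alpha$ and $y=(\alpha-\varphi(n))/n=\theta V(q)/q$. Let $\psi_y$ solve $\psi'=\min(1,y-\psi)$ with $\psi(0)=0$. Then $\Delta=\varphi(n)+n\psi_y$ satisfies

$$\Delta'=\min(n,\alpha-\Delta),\qquad \Delta(0)=\varphi(n).$$

At time $t$ into the gap, consider the part of $c_j$ incurred so far, plus $\Delta(x-t)$ if there has been no delivery in the gap. This process is constant after a delivery. Before it, the drift is

$$(1-u)(n-\Delta')+u(\alpha-\Delta-\Delta')\ge0 .$$

Its final value is $c_j+\varphi(n_{j+1}-1)$. Therefore

$$E[c_j+\varphi(n_{j+1}-1)\mid\text{history},X_j=x]\ge\varphi(n)+n\psi_y(x). \tag{6}$$

Solving for $\psi_y$ gives

$$\psi_y(x)=\begin{cases}y\,E\min(x,P),&y\le1,\\ E\min(x,y-1+P),&y\ge1.\end{cases}$$

In both cases Lemma 1 yields $\alpha E\psi_y(X)\ge\theta y-y^2/2$. Since $\psi_y$ is nondecreasing in $y$, we may apply this at $\min(y,\theta)$ and obtain $\alpha E\psi_y(X)\ge\theta^2\Phi(1,y/\theta)$. By homogeneity of $\Phi$,

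$$nE\psi_y(X)\ge\theta\,\Phi(q,V(q))=\theta(\rho+V'(q)).$$

Convexity of $V$ gives $\varphi(n)-\varphi(n-1)\ge-\theta V'(q)$. The gap $X_j$ is independent of the preceding history, so Eq. 6 implies

$$E[c_j+\varphi(n_{j+1}-1)-\varphi(n_j-1)]\ge\rho\theta .$$

Summing gives $C_N\ge N+(N-1)\rho\theta-\alpha$, which proves (a).

(b) The arrivals form bursts of geometric size with mean $s$, separated by uniform gaps. Hence $U(t)=sU_0(t/s)$, where $U_0$ is the renewal function for uniform gaps on $[0,1]$. The renewal equation gives $U_0(t)\le1+\int_0^tU_0$, so $sU(t)\le\alpha+I(t)$. By Eq. 2, $J_T\ge s$.

Now let $\varphi(n)=\alpha[1-V(n/s)]$. Consider the lookahead policy that keeps the preamble on during gap $j$, until delivery, exactly when $n_jX_j>\alpha-\varphi(n_j)$. Given $n_j=n$ and $X_j$, the expectation of $c_j+\varphi(n_{j+1}-1)$ is at most $\alpha$ if it does so. Otherwise it is $nX_j+\varphi(n)$. Averaging over $X_j$, with $q=n/s$, bounds it by

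$$\varphi(n)+E\min(nX,\alpha V(q))=\varphi(n)+s(\rho+V'(q)).$$

Since $V''\le1/2$, we have $\varphi(n)-\varphi(n-1)\le-sV'(q)+1/2$. Thus $E\sum_{j<N}c_j\le N(\rho s+1/2)$.

Whenever $n_j\ge2s$, gap $j$ contains a delivery with probability at least $(1-e^{-s/2})/(2s)$. Batch sizes therefore have a geometric tail, and the expected cost of completing the last batch is bounded in $N$. It follows that $J^+\le\rho s+3/2$. Together with (a), this gives $J_T/J^+\to\kappa$.

Finally, consider the causal policy that starts the preamble at queue length $K$. Since $E[X]=1/2$, the expected total waiting in a BP before the preamble is $K(K-1)/4$. The batch includes the rest of the current burst, so its mean size is at least $K-1+s$. Hence

$$J^*\le1+\frac{s^2+K(K-1)/4}{K-1+s}.$$

For $K=\lceil(\sqrt5-1)s\rceil$, this is $\big(\frac{\sqrt5-1}2+o(1)\big)s$. □

## 4 Hybrid policies with general arrival processes

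### 4.1 Comparing sample paths

Run a policy $\pi$ and a clairvoyant policy $\pi'$ on the same arrivals and sampling events. Primes denote quantities of $\pi'$. Let $\sigma_1<\dots<\sigma_{B'}$ be its first $B'$ delivery times, and set $\sigma_0=0$.

Among the first $N$ messages, let $y_i$ count those that $\pi'$ delivers at $\sigma_i$ but $\pi$ still holds afterwards. If $y_i>0$, let $T_i$ be the time from $\sigma_i$ to the next delivery of $\pi$; otherwise let $T_i=0$. Then

$$D\le D'+\sum_{i\le B'}y_iT_i,\qquad\sum_{i\le B'}y_i\le N. \tag{7}$$

Our first use of Eq. 7 converts a clairvoyant benchmark into a causal one. It adapts two known ideas: balancing delay against service cost (Dooly et al. 2001), and serving on an exponential clock (Emek et al. 2016). Here the receiver supplies the clock.

**Lemma 3** *For every arrival process, clairvoyant policy $\pi'$ and $\beta>0$,*

$$J^*\le\Big(1+\frac\alpha\beta\Big)\limsup_{N\to\infty}\frac{E[D'+\beta B']}N .$$

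*Proof* For $\delta>0$, let the causal policy $\pi$ pulse its preamble:

$$u(t)=1\quad\text{exactly when}\quad a(t)\bmod\delta<\delta\,n(t)/\beta .$$

If $y_i>0$, the preamble was off at $\sigma_i$, so $y_i<\beta$. Until the next delivery, it is on for at least $\delta y_i/\beta$ in every interval of length $\delta$. The conditional mean of $T_i$ is therefore at most $\beta/y_i+\delta$. By Eq. 7,

$$E[D]\le E[D'+\beta B']+\delta N .$$

Divide each BP into slots of length $\delta$. The preamble time in a slot is at most $\delta/\beta$ times the number of messages present during that slot. A message with delay $D_j$ meets at most $D_j/\delta+2$ slots. Thus the preamble time before $A_N$ is at most $(D+2\delta N)/\beta$. Its expected remainder, up to $\tau_N$, is one. Divide by $N$, let $N\to\infty$, and then let $\delta\to0$. □

**Lemma 4** *If $n\,w(n)\le h(n+\alpha)$ for all $n\ge1$, then $\pi_w$ satisfies*

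$$E[D]\le(h+2)E[D']+h\alpha E[B'].$$

*Proof* If $y_i>0$, the conditional mean of $T_i$ is at most $w(y_i)+1$. Apply Eq. 7 and $N\le E[D']$. □

To bound $B$, call one of the first $B$ BPs of $\pi_w$ *cut* if its interior contains some $\sigma_i$. At most $B'$ are cut. Every other one lies within an interval $[\sigma_{i-1},\sigma_i]$, since it starts by time $A_N<\sigma_{B'}$. We will use the following observation.

(★) If two of these BPs lie in the same interval, the messages of the earlier one are among the first $N$ and wait under $\pi'$ throughout the later one.

### 4.2 Construction of hard traffic

A *phase* $(\lambda,\ell)$ is an MMPP state with arrival rate $\lambda$ and mean holding time $\ell$. A *payload* is a finite sequence of phases. An *episode* consists of a payload drawn from a finite list, possibly with silent phases before and after it. Independent repetitions of an episode form an MMPP.

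For payload phases $(\lambda_1,\ell_1),(\lambda_2,\ell_2),\dots$, define

$$G=E\sum_i\lambda_i\ell_i\Big(1+\sum_{j\ge i}\ell_j\Big), \tag{8}$$

where the expectation is over the choice of payload.

We bound the cost of a policy from below by assigning *charges* to episodes. Charges must be nonnegative, uniformly bounded, and determined by the history at the end of the episode. The charges of the first $i$ episodes must total at most the delay of their messages plus $\alpha$ times the number of deliveries during them.

**Lemma 5** *Suppose each episode has expected charge at least $z$ under $\pi$, conditionally on the history at its start. Then*

$$\frac{J(\pi)}{J^*}\ge\frac z{(\sqrt\alpha+\sqrt G)^2}.$$

*Proof* Let $M$ be the mean number of messages per episode, and let $\nu$ index the episode containing message $N$. The elementary renewal theorem gives $E[\nu]/N\to1/M$. The charges of the first $\nu-1$ episodes total at most $D+\alpha B$. Optional stopping gives $C_N(\pi)\ge zE[\nu]-O(1)$, so $J(\pi)\ge z/M$.

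Let $\pi'$ start a preamble at the end of each payload, if the buffer is nonempty, and keep it on until delivery. Then $B'\le\nu$. Each message is delivered by the first sampling event after its payload ends, so Wald's identity gives $E[D']\le GE[\nu]$. Lemma 3 with $\beta=\sqrt{\alpha G}$ yields $J^*\le(\sqrt\alpha+\sqrt G)^2/M$. □

Two kinds of phase test a switching curve from opposite sides.

**Lemma 6** *There is an absolute constant $c>0$ such that the following hold for $\pi_w$, whatever the initial buffer state.*

*(i) (Stream) Let $K,W\ge1$ and $r\ge4$. If $w(K)\le W$, a phase $(K/W,rW)$ yields expected charge at least $c\alpha r$.*

*(ii) (Burst) Let $K\ge40$, $W\ge2$ and $KW\le\alpha^2$. If $w(K)\ge W$, a phase $(K,1)$ between two silent phases $(0,\alpha^2)$ yields expected charge at least $cKW$.*

*Proof* (i) With probability $e^{-1}$ the phase lasts at least $rW$. It then contains $\lfloor r/4\rfloor\ge r/8$ disjoint windows of length $4W$.

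By Cantelli's inequality, the first half of a window has at least $K$ arrivals with probability at least $K/(K+2)\ge1/3$. Independently, its last quarter has a sampling event with probability at least $1-e^{-1}$. When both occur, the window contains a delivery: if none occurs in the first three quarters, the preamble is on in the last. Charge $\alpha$ for each such window.

(ii) Consider the event that both silent phases last at least $\alpha^2$, while the middle phase lasts between $0.7$ and $0.8$ and brings between $K/2$ and $K$ messages. Given such durations, Chebyshev's inequality shows that the count condition fails with probability at most $20/K\le1/2$. So the event has probability bounded below by an absolute constant.

On this event, if the buffer is nonempty when the burst starts, some message has waited through the first silent phase, at cost at least $\alpha^2$. Otherwise the queue length is at most $K$ during the next $W$ time units, and no preamble is sent. The delay is then at least $(K/2)(W-1)\ge KW/4$. In either case, charge $KW/4$ to delay incurred within these three phases. □

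### 4.3 Policies with finitely many parameters

**Theorem 2** *Fix $d\ge0$ and put $m=\lfloor3d/2\rfloor+2$. As $\alpha\to\infty$,*

$$R_d(\alpha)=\Theta(\alpha^{1/m}).$$

*The lower bound holds for an MMPP with $d+3$ states. The upper bound is achieved by a curve depending only on $d$ and $\alpha$, for every arrival process and against every clairvoyant policy.*

*Proof* Put $r=\alpha^{1/m}\ge4$ and $k=\lceil d/2\rceil$, and define

$$K_j=r^{3j},\qquad W_j=\alpha/r^{3j-1}.$$

Then $K_jW_j=\alpha r$ and $K_{j-1}W_j=\alpha/r^2$. If $d$ is odd, $K_k=\alpha$ and $W_k=r$. If $d$ is even, $W_{k+1}=1$.

*Lower bound.* Choose the payload uniformly from the first $d+1$ of the single phases

$$(K_0/W_1,\,rW_1),\quad(K_1,1),\quad(K_1/W_2,\,rW_2),\quad(K_2,1),\quad\dots$$

and place it between two silent phases $(0,\alpha^2)$. Each of these payloads gives at most $2\alpha$ in Eq. 8, so $G\le2\alpha$.

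The $j$th stream yields expected charge at least $c\alpha r$ if $w(K_{j-1})\le W_j$. The $j$th burst does so if $w(K_j)\ge W_j$. If none of these $d+1$ conditions holds, then

$$w(K_0)>W_1>w(K_1)>W_2>\cdots .$$

For odd $d$, this chain ends with $W_k>w(K_k)$ and exhibits $k+1$ distinct values of $w$. For even $d$, it ends with $w(K_k)>1$ and exhibits $k+1$ distinct nonzero values. Both are impossible in $\mathcal H_d$. Hence Lemma 5 applies with $z=c\alpha r/(d+1)$, and

$$R_d(\alpha)\ge\frac{cr}{6(d+1)}.$$

*Upper bound.* Set $w(n)=W_j$ on $[K_{j-1},K_j)$ for $1\le j\le k$. For $n\ge K_k$, set $w(n)=W_k$ if $d$ is odd and $w(n)=0$ if $d$ is even. Then $w\in\mathcal H_d$, and Lemma 4 applies with $h=r$.

Call a BP *long* if its preamble lasts at least one time unit. The preamble length of the $i$th BP is exponential and independent of the event $\{B\ge i\}$. So the expected number of long BPs among the first $B$ is $E[B]/e$.

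Give a BP type $j\le k$ if its queue length at the start of the preamble lies in $[K_{j-1},K_j)$, and type $k+1$ otherwise. A long BP of type $j$ has at least $K_{j-1}$ messages and lasts at least $W_j$. For type $k+1$, this uses $W_{k+1}\le1$.

Let $x_{ij}$ count the long BPs of type $j$ within $[\sigma_{i-1},\sigma_i]$. By (★),

$$D'\ge\frac\alpha{r^2}\sum_{i,j}\frac{x_{ij}(x_{ij}-1)}2 .$$

Every integer $x\ge0$ satisfies $x\le x(x-1)/(2r)+r$. Adding the cut BPs, we obtain

$$\frac\alpha eE[B]\le rE[D']+\big(1+(k+1)r\big)\alpha E[B'].$$

With Lemma 4 and Eq. 1, this gives $C_N(\pi_w)\le O((k+1)r)\,C_N(\pi')$. □

### 4.4 Arbitrary switching curves

With no limit on the number of parameters, a curve can pass the stream and burst tests at every scale. It can still be defeated by a cascade of bursts that become larger and closer together.

**Theorem 3** *As $\alpha\to\infty$,*

$$R_\infty(\alpha)=\Big(\frac12+o(1)\Big)\frac{\ln\alpha}{\ln\ln\alpha}.$$

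*The lower bound holds for an MMPP with $O(\ln\alpha/\ln\ln\alpha)$ states. The upper bound is achieved by a curve depending only on $\alpha$, for every arrival process and against every clairvoyant policy.*

*Proof* Write $L=\ln\alpha$ and $g=\ln L$, and take $\alpha$ large.

*Lower bound.* Set

$$Q=\lceil g^3L^2\rceil,\qquad k=\lfloor L/\ln Q\rfloor-1,\qquad K_j=Q^j,\qquad W_j=gL\alpha/Q^j .$$

Then $k=(\frac12+o(1))L/g$, $Q^{k+1}\le\alpha$ and $W_{k+1}\ge2$. With probability $1-1/g$, the payload is the cascade

$$(1/W_1,\,gW_1),\ (K_1,g),\ \dots,\ (1/W_k,\,gW_k),\ (K_k,g).$$

Otherwise it is a single burst $(K_j,1)$, with $j$ uniform on $\{1,\dots,k\}$. Two silent phases $(0,\alpha^2)$ surround the payload, giving $3k+2$ states in all.

We first bound $G$. The first phase of the $j$th pair brings $g$ messages on average, and its bracket in Eq. 8 is at most $5gW_j$. The second brings $gK_j$ messages on average, and its bracket is at most $5gW_{j+1}$. Each phase thus contributes at most $5g^3L\alpha/Q\le5\alpha/L$. A single burst contributes $2K_j\le2\alpha/Q$. Hence

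$$G\le\frac{10k\alpha}L+\frac{2\alpha}Q=o(\alpha).$$

Now fix any curve $w$ and any $j\le k$.

*Case 1:* $w(K_j)\le W_j$. Consider the following event in the $j$th pair. The first phase has an arrival and then lasts at least $W_j$ longer. The second phase has $K_j$ arrivals followed by a sampling event. By memorylessness, its probability is

$$\frac g{g+1}\cdot e^{-1/g}\cdot\Big(\frac{gK_j}{gK_j+1}\Big)^{K_j}\cdot\frac g{g+1}\ge1-\frac4g .$$

On this event the pair contains a delivery. Indeed, if none occurs earlier, that sampling event finds age at least $W_j$ and queue length at least $K_j$. Charge $\alpha$ for this delivery. This adds at least $(1-5/g)\alpha$ to the expected charge of the episode.

*Case 2:* $w(K_j)>W_j$. By Lemma 6(ii), the single burst $(K_j,1)$ adds at least

$$\frac{cK_jW_j}{gk}=\frac{cL}k\,\alpha\ge\alpha,$$

since $L/k\to\infty$.

Summing over $j$ gives $z\ge(1-5/g)k\alpha$. Lemma 5 now yields $J(\pi_w)/J^*\ge(1-o(1))k$, uniformly in $w$.

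*Upper bound.* Take $h=L/g^2$ and

$$w(n)=\frac{h\alpha}{\min(n,\alpha)} .$$

Lemma 4 applies with this $h$. Suppose that $x\ge1$ of the first $B$ BPs lie within $[\sigma_{i-1},\sigma_i]$. Let $v_1,\dots,v_x\in[1,\alpha]$ be their queue lengths at the start of the preamble, truncated at $\alpha$. The $j$th of them lasts at least $h\alpha/v_j$.

Let $D'_i$ be the part of $D'$ due to messages delivered at $\sigma_i$. By (★),

$$D_i'\ge h\alpha\sum_{j<x}\frac{v_j}{v_{j+1}} .$$

For every $y>0$ we have $2\ln h\le h^2y-\ln y$. Apply this to each ratio and sum. The logarithms telescope, giving

$$2(x-1)\ln h\le hD'_i/\alpha+L .$$

Summing over intervals and adding the cut BPs,

$$\alpha B\le2\alpha B'+\frac{hD'+L\alpha B'}{2\ln h}.$$

Since $h\le L$, Lemma 4 and Eq. 1 give

$$C_N(\pi_w)\le\Big(h+2+\frac L{2\ln h}\Big)C_N(\pi')=\Big(\frac12+o(1)\Big)\frac Lg\,C_N(\pi'). \qquad\square$$

**Remark 1** The loss comes from the threshold form of these policies. The pulsed policy in Lemma 3 also uses only $a(t)$ and $n(t)$. With $\beta=\alpha$, that proof bounds its cost by $2J(\pi')+4\delta$ for every arrival process and clairvoyant $\pi'$. It escapes our lower bounds because it interrupts its preamble.

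## 5 A two-state example

The bursty source of Ning and Cassandras (2010) is a Poisson process switched on and off at exponential times. Such a source is a renewal process (Kuczura 1973). With Poisson sampling, Theorem 1 therefore makes the best timer $\kappa$-optimal for it. A vanishing fraction of messages generated in the OFF state can destroy this guarantee.

**Theorem 4** *Let $r=\alpha^{1/3}$, and let the traffic alternate between an OFF phase $(1/r,r^2)$ and an ON phase $(\alpha,1)$. Less than a fraction $\alpha^{-2/3}$ of the messages arrive in the OFF phase, yet the best timer has cost $\Theta(\alpha^{1/3})J^*$ as $\alpha\to\infty$.*

*Proof* The upper bound is Theorem 2. For the lower bound, let an episode be an OFF phase followed by an ON phase. They bring $r$ and $\alpha$ messages on average, and $G=3\alpha+2r$. By Lemma 5, it suffices to find expected charge $\Omega(\alpha r)$ for every timer $W$.

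If $W\le r$, this is Lemma 6(i) with the pair $(K,W)$ of that lemma equal to $(1,r)$.

Suppose $W>r$. From the start of the episode, imagine that the OFF phase continues forever. The actual switch occurs at an independent exponential time with mean $r^2$. Call a time *bad* if the buffer is nonempty and $a(t)>W-r/2$, and *good* otherwise. Each bad interval has conditional mean length at most $r/2+1$, and is followed by a good interval of length at least $r/2$.

Condition on the history at the start of a bad interval and on the switch not having occurred. The switch falls in this interval with probability at most $(r/2+1)/r^2$. It falls in the following good interval with probability at least

$$\Big(1-\frac{r/2+1}{r^2}\Big)\big(1-e^{-1/(2r)}\big).$$

Both expressions are asymptotic to $1/(2r)$. Summing over bad intervals shows that, for large $r$, the switch occurs at a good time with probability at least $1/3$.

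In that case no preamble is sent during the next $r/2$ time units. Independently, with probability bounded below as in Lemma 6(ii), the ON phase lasts less than one time unit and brings at least $\alpha/2$ messages. Charge $(\alpha/2)(r/2-1)$ to their delay. □

## 6 Conclusions

We have bounded how far time-based message batching can be improved on a single link with Poisson sampling. For renewal traffic, no causal policy improves on the best timer by more than a factor $\kappa\le9/5$. For Markov modulated traffic, the worst-case factor has order $\alpha^{1/3}$. Each additional threshold parameter lowers the exponent, but even an arbitrary monotone switching curve loses $(\frac12+o(1))\ln\alpha/\ln\ln\alpha$ in the worst case. These bounds apply to the best fixed parameter values, however those values are found.

Two questions remain open. The renewal constant is exact against lookahead policies, but against causal policies we have only placed it between $(1+\sqrt5)/2$ and $\kappa$. Our analysis also relies on memoryless sampling. With general renewal sampling, the sender can exploit the receiver's phase, and the possible gain over a timer may be different.
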